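# On the Stability of HiPPO State Space Models under Random Rank-1 Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

The S4 model is built on the HiPPO-LegS matrix, and its diagonal version S4D comes from adding one particular rank-1 matrix to it. To show how special that correction is, Gu, Gupta, Goel and Ré replaced it with a Gaussian one and observed that the kernels blow up. We ask how much of this noise the matrix can absorb. For state size $N$ and noise variance $\sigma^2\sim\beta/\log N$, we find two sharp thresholds. Stability is lost at $\beta=1/2$, half of what a mean-field calculation predicts, while the kernels keep converging to those of S4 on bounded time intervals until $\beta=1$. We compute the limiting growth rate for every $\beta>0$, and it is the same for S4 and S4D-LegS. We also determine the onset of instability. The critical noise level has Gumbel fluctuations, and the frequency of the first unstable mode is governed by an independent Kolmogorov–Smirnov variable.

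## 1 Introduction

Deep state space models (SSMs) depend on a carefully chosen state matrix. S4 [10] uses the HiPPO-LegS matrix $A$ [9]. DSS [12] and S4D [11] use the normal matrix $A+PP^\top$ for a specific vector $P$, and much of the behavior of S4 survives this change.

As a control experiment, Gu et al. [11, Appendix A.1] drew $P$ with i.i.d. Gaussian entries of standard deviation $\sigma=0.3,0.4,0.5$. The kernels diverged quickly as $\sigma$ grew, and they concluded that the basis is very sensitive to low-rank perturbations. This leaves a natural question: **at what noise level does HiPPO break, and how does it break?**

We answer this question asymptotically in the state size.

- We find the limit of the largest real part of an eigenvalue. The stability threshold is $\sigma^2\sim1/(2\log N)$, where the perturbation has norm about $N/(2\log N)$ (Section 3.1).
- We show that below this threshold the perturbed kernels converge to the S4 kernels in $L^1$, which the S4D kernels themselves fail to do. We also prove the observed divergence for every fixed $\sigma>0$ (Section 3.2).
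- We derive the joint limit law of the critical noise level and the first unstable frequency (Section 4).

All proofs are in Appendix A.

## 2 Background

**S4 and S4D.** For $0\le n,k<N$, the HiPPO-LegS system is

$$B_n=\sqrt{2n+1},\qquad A_{nk}=-\begin{cases}B_nB_k&n>k\\ n+1&n=k\\0&n<k.\end{cases}$$

Its basis kernels are $K_n(t)=e_n^\top e^{tA}B$. It satisfies

$$A+A^\top=-I-BB^\top. \tag{1}$$

Hence $A^{(N)}=A+\frac12BB^\top$ is $-\frac12I$ plus a skew-symmetric matrix. S4D-LegS is the diagonalization of $A^{(N)}$.

**Perturbations of HiPPO.** Goel et al. [8] observed that the low-rank term can destabilize a trained S4 model. The closest theoretical work is by Yu et al. [15]. They compute the difference between the S4 and S4D transfer functions and prove that it does not tend to zero uniformly. They also bound the effect of perturbations of small norm.

An argument that uses only the norm cannot certify stability beyond norm $1$, because $A+e_0e_0^\top$ is singular. The perturbations studied here have norm of order $N/\log N$.

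**Random rank-1 perturbations.** Dubach and Erdős [6] and Fyodorov, Khoruzhenko and Poplavskyi [7] study rank-1 non-Hermitian perturbations of Wigner and GUE matrices. The latter conjecture Gumbel statistics for the extreme eigenvalues of their model. As in [6], we locate eigenvalues by applying Rouché's theorem to a quadratic form in the resolvent. There, a local law makes the form nearly deterministic. Here the stability threshold is set by its rare excursions.

Our problem is therefore related to maxima of periodograms [5] and to large deviations of Gaussian quadratic forms [1, 4]. We also borrow Berezin's trace inequality [2] and Berman's idea of counting peaks through sojourn integrals [3].

## 3 Perturbing Structured State Spaces

Let $g\sim\mathcal N(0,I_N)$, and write $M_\sigma=M+\sigma^2gg^\top$. Let $\alpha(M)$ be the largest real part of an eigenvalue of $M$, so that $M$ is stable when $\alpha(M)<0$. In this section $\sigma=\sigma_N>0$ is bounded and

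$$\sigma^2\log N\to\beta\in[0,\infty].$$

"With high probability" (w.h.p.) means with probability tending to $1$.

### 3.1 Growth Rate

**Theorem 1.** *Let $M=A$ or $M=A^{(N)}$, and let $\beta>0$. In probability,*

$$\alpha(M_\sigma)\to x_*(\beta)-\frac12,\qquad x_*(\beta)=\begin{cases}\beta&\beta\le\frac12\\[2pt] \dfrac1{4(1-\beta)}&\frac12\le\beta<1\\[6pt] \infty&\beta\ge1.\end{cases}$$

*If $\beta>1$, then w.h.p. the rightmost eigenvalue is real and equals $(1+o(1))\,N/(e^{1/\sigma^2}-1)$.*

**Mechanism.** The following is an informal guide to the proof. A number $z-\frac12$ with $\Re z>0$ is an eigenvalue of $A_\sigma$ exactly when

$$f_g(z):=g^\top\left(z-\tfrac12-A\right)^{-1}g=\sigma^{-2}. \tag{2}$$

At $z=x+iN^{1-b}$, the mean of $f_g$ is about $b\log N$. Replacing $f_g$ by its mean would put the threshold at $\beta=1$.

However, there are about $N^{1-b}$ nearly independent frequencies of this size. With $\gamma=1/\beta$, each reaches the level $\gamma\log N$ with probability about $N^{-x(\gamma-b)^2/\gamma}$. Balancing the exponents gives, for $0<\beta\le 1$,

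$$x_*(\beta)=\sup_{0<b<1}\frac{\gamma(1-b)}{(\gamma-b)^2}. \tag{3}$$

Differentiation shows that the optimum is at $b=\max(2-\gamma,0)$, which gives the formula in the theorem.

**Comparison to S4D-Real.** The matrix $M=\operatorname{diag}(-1,\dots,-N)$ has the same spectrum as $A$. For this matrix $M_\sigma$ is symmetric, and it is stable exactly when $\sigma^2\sum_ng_n^2/(n+1)<1$. Its threshold is therefore $\beta=1$. Thus $A$ shares its entire growth curve with $A^{(N)}$, whose spectrum is very different, but does not share its threshold with its own diagonalization.

### 3.2 Convolution Kernel

Let $K_n^\sigma(t)=e_n^\top e^{tA_\sigma}B$.

**Theorem 2.** *Fix $n$ and $T>0$.*

1. *If $\beta<\frac12$, then $\|K_n^\sigma-K_n\|_{L^1(0,\infty)}=O_{\mathbb P}(\sigma^2)$.*
2. *If $\beta<1$, then $\|K_n^\sigma-K_n\|_{L^2(0,T)}=O_{\mathbb P}(\sigma^2)$.*
3. *If $\beta>\frac12$, then w.h.p. $K_n^\sigma$ is unbounded on $(0,\infty)$.*
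4. *If $\beta>1$, then $\|K_n^\sigma\|_{L^2(0,T)}\to\infty$ in probability.*

| Noise | Stability | Kernel on $(0,T)$ | Kernel on $(0,\infty)$ |
|---|---|---|---|
| $\beta<1/2$ | stable | converges to S4 | converges to S4 |
| $1/2<\beta<1$ | unstable, bounded growth rate | converges to S4 | unbounded |
| $\beta>1$ | large real eigenvalue | diverges | unbounded |

By Young's inequality, part 1 gives convergence of the input-output maps in operator norm on every $L^p$. This fails for S4D-LegS [15, Theorem 2]. Part 4 covers every fixed $\sigma>0$, which is the setting of the experiment in [11].

## 4 Onset of Instability

Now fix $g$ and increase the noise until stability is first lost:

$$\sigma_c=\inf\{\sigma>0:\alpha(A_\sigma)\ge0\}.$$

Let $\omega_c\ge0$ be the smallest number such that $i\omega_c$ is an eigenvalue of $A_{\sigma_c}$.

**Theorem 3.** *As $N\to\infty$,*

$$\left(\frac1{2\sigma_c^2}-\log N+\frac12\log\Big(\frac\pi4\log N\Big),\ \ \frac{\pi\sqrt{(\log N)/2}}{\log(N/\omega_c)}\right)\ \xrightarrow{\ d\ }\ (\mathcal G,\mathcal K),$$

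*where $\mathcal G$ and $\mathcal K$ are independent and*

$$\mathbb P(\mathcal G\le t)=e^{-e^{-t}},\qquad \mathbb P(\mathcal K>s)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2s^2}\quad(s>0).$$

**The first unstable mode.** The spectrum of $A$ is real and the perturbation is symmetric. Nevertheless, stability is lost through a rapid oscillation, of frequency $Ne^{-\Theta(\sqrt{\log N})}$.

**The Kolmogorov–Smirnov law.** For $1\ll\omega\ll N$, the group delay of HiPPO at frequency $\omega$ is about $\tau=2\log(N/\omega)$. At the stability boundary, the exponential advantage of a longer delay exactly offsets the smaller number of frequencies that have it. The competition is decided at the next order, where an exact determinant formula produces the Laplace transform $k/\sinh k$. Watson [14] identified the corresponding law with that of $\mathcal K^2/\pi^2$.

## 5 Conclusion

HiPPO-LegS can be destabilized by a rank-1 matrix of norm $1$, yet it tolerates a Gaussian rank-1 correction up to norm about $N/(2\log N)$. Between this level and twice this level, it is unstable in a way that no fixed time window of a basis kernel reveals in the limit.

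These results are asymptotic, and the relevant large parameter is $\log N$. We make no claim about their accuracy at practical state sizes or about trained models. Higher-rank noise, non-Gaussian noise, and the kernels on $(0,T)$ at $\beta=1$ are not treated.

## A Method Details

Write $L=\log N$, $v=\sigma^{-2}$, $a_n=n+\frac12$ and $z=x+i\omega$. The constants $C,c>0$ may depend on fixed parameters but not on $N$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$.

Let $\zeta$ be a standard complex Gaussian vector, with $\mathbb E\zeta\zeta^*=I$. We use the Hanson–Wright inequality [13] in the following weak form. For $\xi\in\{g,\zeta\}$ and any complex matrix $H$,

$$\mathbb P\big(|\xi^*H\xi-\operatorname{tr}H|>t\|H\|_F\big)\le Ce^{-ct}. \tag{4}$$

### A.1 Resolvent Estimates

Define

$$R(z)=(z-\tfrac12-A)^{-1},\qquad m(z)=\operatorname{tr}R(z)=\sum_n\frac1{z+a_n},\qquad \Theta(z)=\prod_n\frac{z-a_n}{z+a_n}.$$

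By (1),

$$R+R^*=R^*(2x+BB^\top)R=R(2x+BB^\top)R^*.$$

Also $R^{-1}-BB^\top=z+\frac12+A^\top$, so taking determinants gives $1-B^\top RB=\Theta$. (The same product appears in [15, Lemma 1].) For $x>0$ these identities give

$$\|R\|\le\frac1x,\qquad \|R\|_F^2\le\frac{\Re m}x,\qquad \|RB\|^2=\|B^\top R\|^2=\frac{1-|\Theta|^2}{2x}. \tag{5}$$

Comparing the sum with an integral gives

$$m(z)=\log(1+N/z)+O(1/|z|)\qquad(|\arg z|\le3\pi/4). \tag{6}$$

The function $R$ is analytic on $\Re z\ge0$, and $zR(z)\to I$ at infinity. Cauchy's formula therefore gives

$$R(z)=\int\frac{E(dy)}{z-iy},\qquad E(dy)=\frac{R(iy)+R(iy)^*}{2\pi}\,dy\succeq0,\qquad E(\mathbb R)=I.$$

Put $\rho=\operatorname{tr}E$, $\mu_\xi=\xi^*E\xi$ and $f_\xi=\xi^*R\xi$. Then

$$\Re f_\xi(z)=\int\phi\,d\mu_\xi,\qquad \Re m(z)=\int\phi\,d\rho,\qquad \phi(y)=\frac{x}{x^2+(y-\omega)^2}.$$

Differentiating under the integral gives

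$$|f_\xi^{(k)}(z)|\le k!\,x^{-k}\,\Re f_\xi(z)\qquad(k\ge1). \tag{7}$$

In particular, $\log\Re f_\xi$ is $1/x$-Lipschitz in $\omega$.

Outside a negligible event, $\|g\|^2,\|\zeta\|^2\le2N$. Since $\|A\|\le N^2$, both $f_g$ and $f_\zeta$ are then $O(N^{-2})$ for $|z|\ge N^3$. Union bounds thus need to cover only $|z|\le N^3$.

**Lemma A.1 (exponential moments).**

*(i) If $\psi$ is real and bounded, and $\psi<1$ holds $\rho$-a.e., then*

$$\log\mathbb E\,e^{\int\psi\,d\mu_\zeta}\le-\int\log(1-\psi)\,d\rho.$$

*(ii) Let $0\le\kappa\le x$ and $\theta=x-\kappa^2/x$. Then*

$$\Lambda:=-\int\log(1-\theta\phi)\,d\rho=2\int_\kappa^x\Re m(s+i\omega)\,ds,$$

*and, with the case $\kappa=0$ understood by continuity,*

$$\mathbb E\,e^{\theta\Re f_\zeta(z)}=\frac{e^\Lambda}{1+\frac{(x-\kappa)^2}{4x\kappa}\big(1-|\Theta(\kappa+i\omega)|^2\big)}. \tag{8}$$

*Proof.* (i) Let $(\xi_k)$ be an orthonormal eigenbasis of $\int\psi\,dE$. The expectation equals $\prod_k(1-\int\psi\,d\mu_{\xi_k})^{-1}$. Apply Jensen's inequality to each probability measure $\mu_{\xi_k}$, and use $\sum_k\mu_{\xi_k}=\rho$.

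(ii) The first formula follows from

$$-\log(1-\theta\phi)=\int_\kappa^x\frac{2s\,ds}{s^2+(y-\omega)^2}.$$

Let $Z=i\omega-\frac12-A$. Then $Z+Z^*=BB^\top$ and $e^\Lambda=|\det(x+Z)/\det(\kappa+Z)|^2$. Expanding both sides verifies

$$(x+Z)^*\Big(I-\theta\,\frac{R+R^*}2\Big)(x+Z)=(\kappa+Z)^*(\kappa+Z)+\frac{(x-\kappa)^2}{2x}BB^\top.$$

The expectation in (8) is the reciprocal of the determinant of the middle factor on the left. Take determinants and use (5). ∎

Next we pass from real to complex noise and separate distant frequencies. Let $d=L^9$. The *blocks* are the intervals $J_j=[jd^2,(j+1)d^2)$ for $j\ge1$. The *core* of a block consists of its points at distance at least $d$ from both endpoints.

**Lemma A.2 (localization).** *There are a coupling of $g$ and $\zeta$, and mutually independent random analytic functions $f_j$, with the following property. Outside a negligible event, for all $x$ in a given compact subset of $(0,\infty)$,*

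$$|f_g-f_\zeta|\le1/L\quad\text{for }\omega\ge d,\qquad |f_\zeta-f_j|\le1/L\quad\text{for $\omega$ in the core of }J_j.$$

*Proof.* Let $S=A^{(N)}+\frac12I$ and $R_0=(z-S)^{-1}$. The resolvent identity gives

$$R_0-R=\tfrac12R_0BB^\top R=\tfrac12RBB^\top R_0,\qquad B^\top R_0B=2\,\frac{1-\Theta}{1+\Theta}. \tag{9}$$

The difference $R_0-R$ has rank one and norm at most $2/x$, so $|\operatorname{tr}R_0-m|\le2/x$.

Let $J$ be a block or $(0,\infty)$, and let $\omega$ be at distance at least $d$ from the complement of $J$. Let $\Pi=\Pi_J$ be the spectral projection of $S$ onto $iJ$, and put $z'=d+i\omega$. Comparing eigenvalues gives

$$(I-\Pi)R_0(z)^*R_0(z)\preceq\big(R_0(z')+R_0(z')^*\big)/d.$$

Hence $\|(I-\Pi)R_0\|_F^2\le CL/d$, and

$$\|(I-\Pi)R_0B\|^2=\|B^\top R_0(I-\Pi)\|^2\le\frac4d\,\frac{1-|\Theta(z')|^2}{|1+\Theta(z')|^2}\le\frac{16}{d\,(1-|\Theta(z')|^2)}.$$

Each factor of $|\Theta(s+i\omega)|$ decreases in $s$ for $0\le s\le\omega$, so $|\Theta(z')|\le|\Theta(z)|$. Combining these bounds with (5) and (9) yields

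$$\|R-\Pi R\Pi\|_F\le\|(I-\Pi)R\|_F+\|R(I-\Pi)\|_F\le CL^{-4}.$$

Write $\Pi_+=\Pi_{(0,\infty)}$. Since $S$ is real and skew-symmetric, $\Pi_+\Pi_+^\top=0$. Thus $\Pi_+g$ is a standard complex Gaussian vector in the range of $\Pi_+$. Complete it with independent coordinates to obtain $\zeta$. Define

$$f_J=\zeta^*\Pi R\Pi\zeta+\operatorname{tr}(R-\Pi R\Pi),\qquad f_j=f_{J_j}.$$

The $f_j$ depend on orthogonal components of $\zeta$, so they are independent.

Since $\Pi g=\Pi\zeta$, inequality (4) with $t=L^2$ shows that $f_g-f_J$ and $f_\zeta-f_J$ are $O(L^{-2})$ at any given point, outside a negligible event. When $\|g\|^2,\|\zeta\|^2\le 2N$, all these functions are $O(N)$-Lipschitz, and they are $O(N^{-2})$ for $|z|\ge N^3$. A union bound over a net of mesh $N^{-2}$ finishes the proof. ∎

### A.2 Proof of Theorem 1

We first take $M=A$. If $1\le\omega\le2N$ and $\omega\asymp N^{1-b}$, then (6) gives $\Lambda=2(x-\kappa)bL+O(1)$. For fixed $\gamma>0$, this means

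$$\theta\gamma L-\Lambda=\Big[\frac{x(\gamma-b)^2}\gamma-\frac\gamma x\Big(\kappa-\frac{xb}\gamma\Big)^2\Big]L+O(1). \tag{10}$$

**Lemma A.3 (upper bound).** *Let $0\le\beta<1$ and $x>x_*(\beta)$. For some $\varepsilon>0$, w.h.p. $\Re f_g\le(1-\varepsilon)v$ on the half-plane $\Re z\ge x$.*

*Proof.* By (3) and continuity, we can choose $1<\gamma<1/\beta$ and $\delta>0$ such that

$$x(\gamma-b)^2/\gamma\ge1-b+2\delta\qquad(0\le b\le1).$$

By (7), conjugate symmetry and the maximum principle, it suffices to prove $\Re f_g(x+i\omega)\le\gamma L+1$ on the grid $\omega\in L^{-1}\mathbb Z\cap[0,N^3]$.

For $\omega\le d^2$ we have $\Re m\le L+O(1)$ and $\|R\|_F=O(\sqrt L)$. By (4), each of these $O(L^{19})$ grid points fails with probability at most $Ce^{-c\sqrt L}$.

For larger $\omega$, Lemma A.2 lets us use $\zeta$ in place of $g$. Fix $\kappa_0\in(0,x)$ with $\gamma\kappa_0^2/x\le\delta$. For $\omega=N^{1-b}\le N$, take $\kappa=\max(xb/\gamma,\kappa_0)$. Markov's inequality and (10) give

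$$\mathbb P(\Re f_\zeta>\gamma L)\le CN^{-\delta}/\omega.$$

The sum of these bounds over the grid is $O(L^2N^{-\delta})$.

For $\omega>N$, take $\kappa=\kappa_0$. Then $\theta\gamma\ge1+\delta$ and $\Lambda\le C\Re m(z)=O(1)$. Markov's inequality applied to $e^{\theta\Re f_\zeta}-1$ bounds the failure probability by $CN^{-1-\delta}\Re m(z)$. Since $\rho$ has mass $N$, the sum of $\Re m$ over the grid is $O(LN)$. The total again tends to zero. ∎

By (2), this proves the upper bound in Theorem 1.

**Lower bound for $0<\beta\le1$.** Let $\gamma=1/\beta$ and $0<x<x_*(\beta)$. By (3), choose $b\in(0,1)$ such that

$$I_b:=x(\gamma-b)^2/\gamma<1-b.$$

Put $\kappa=xb/\gamma$. Let $\omega_j$ be the center of a block contained in $[N^{1-b},2N^{1-b}]$. Let $Q$ be the law of $\zeta$ reweighted by $e^{\theta\Re f_\zeta(x+i\omega_j)}$ and normalized. All estimates below are uniform in $j$.

Write $r=y-\omega_j$ and

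$$h=\frac1{1-\theta\phi}=1+\frac{x^2-\kappa^2}{\kappa^2+r^2}.$$

Fix $u$ with $\Re u>\kappa$, and let $\psi$ be the real or imaginary part of $1/(u-ir)$. We have $1-\theta\phi-\eta\psi=(1-\theta\phi)(1-\eta h\psi)$, and the denominator in (8) is bounded. For small $|\eta|$, Lemma A.1 therefore gives

$$\mathbb E_Q\,e^{\eta\int\psi\,d\mu_\zeta}\le C\exp\Big(\eta\int h\psi\,d\rho+C\eta^2L\Big).$$

Taking $\eta=\pm L^{-1/2}$ shows that

$$f_\zeta(u+i\omega_j)=\int\frac{h\,d\rho}{u-ir}+O_Q(\sqrt L).$$

The integrand has the partial fraction expansion

$$\frac1{u-ir}+\frac{x^2-\kappa^2}{2\kappa}\left[\frac1{u-\kappa}\Big(\frac1{\kappa-ir}-\frac1{u-ir}\Big)+\frac1{u+\kappa}\Big(\frac1{\kappa+ir}+\frac1{u-ir}\Big)\right].$$

By (6), each of $1/(u-ir)$ and $1/(\kappa\pm ir)$ integrates to $bL+O(1)$. Hence, in $Q$-probability,

$$\frac{f_\zeta(u+i\omega_j)}L\to F(u):=b+\frac{b(x^2-\kappa^2)}{\kappa(u+\kappa)},\qquad F(x)=\gamma.$$

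By (7), the convergence is uniform on a small closed disc $\mathcal D$ centered at $x$.

Choose $\delta>0$ with $3\delta<\min_{\partial\mathcal D}|F-\gamma|$ and $I_b+x\delta<1-b$. Undoing the reweighting with (8) and (10) gives

$$\mathbb P\Big(\sup_{u\in\mathcal D}|f_\zeta(u+i\omega_j)/L-F(u)|\le\delta\Big)\ge c\,e^{\Lambda-\theta(\gamma+\delta)L}\ge cN^{-I_b-x\delta}.$$

By Lemma A.2, the same lower bound holds for $f_j$ with tolerance $2\delta$. These are $N^{1-b-o(1)}$ independent events, so w.h.p. one of them occurs. For that $j$, Lemma A.2 and Rouché's theorem give a solution of $f_g=v$ in $\mathcal D+i\omega_j$. Letting $x\uparrow x_*(\beta)$ and shrinking $\mathcal D$ proves the lower bound.

**The case $\beta>1$.** Put $z_*=N/(e^v-1)$, so that $N^c\le z_*\le CN$. On $\Re z\ge z_*/2$ we have $\|R\|_F^2\le CL/z_*$. By (4), (6) and a net argument, w.h.p.

$$f_g(z)-v=\log\big(1+(1-e^{-v})q\big)+o(1),\qquad q=z_*/z-1,$$

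uniformly on this half-plane. Together with $z=\infty$, the half-plane corresponds to the disc $|q|\le1$, on which the logarithm has modulus at least $c|q|$.

By Rouché's theorem, $f_g-v$ has exactly one zero $z_1$ there, counted with multiplicity, and $z_1=(1+o(1))z_*$. It is real by conjugate symmetry. We also obtain $|f_g-v|\ge c$ on the line $\Re z=z_*/2$.

**The matrix $A^{(N)}$.** Replace $R$ by $R_0$ and $E$ by the spectral measure of $S$. The first two bounds in (5) and the bound (7) still hold. Lemma A.1(i) becomes an equality, so the denominator in (8) is replaced by $1$. The proof of Lemma A.2 applies without its rank-one terms. Finally, $m$ changes by at most $2/x$, and the arguments of this subsection use it only where $x$ is bounded away from zero. They therefore apply unchanged. ∎

### A.3 Proof of Theorem 2

Let $D(t)=e^{t/2}(K_n^\sigma-K_n)(t)$. By the Sherman–Morrison formula, its Laplace transform is

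$$\widehat D=\frac{\Psi}{v-f_g},\qquad \Psi=(e_n^\top Rg)\,G,\qquad G=g^\top RB.$$

We have $\|e_n^\top R\|^2\le\Re f_{e_n}/x$ and $\int\Re f_{e_n}\,d\omega=\pi$. Gaussian fourth moments and (5) then give

$$\mathbb E\int|\Psi(x+i\omega)|^2d\omega\le3\int\|e_n^\top R\|^2\|RB\|^2d\omega\le\frac{3\pi}{2x^2}. \tag{11}$$

**Parts 1 and 2.** For $x>x_*(\beta)$, Lemma A.3, (11) and Plancherel's theorem give $\|e^{-xt}D\|_{L^2(0,\infty)}=O_{\mathbb P}(\sigma^2)$. This proves part 2. For part 1, choose $x<\frac12$ and apply the Cauchy–Schwarz inequality.

**Part 3.** Almost surely $\Psi$ has finitely many zeros, and they depend only on $g/\|g\|$. Given this direction, $f_g$ scales with the continuous random variable $\|g\|^2$. So almost surely no zero of $\Psi$ solves $f_g=v$. By Theorem 1, w.h.p. $\widehat D$ has a pole with $\Re z>\frac12$. Since $K_n$ is bounded, $K_n^\sigma$ is then unbounded.

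**Part 4.** Shift the inversion contour to $\Re z=z_*/2$. By (11) and the bound $|f_g-v|\ge c$ on that line,

$$D(t)=-\frac{\Psi(z_1)}{f_g'(z_1)}e^{z_1t}+D_1(t),\qquad\|e^{-z_*t/2}D_1\|_{L^2(0,\infty)}=O_{\mathbb P}(1).$$

We bound the coefficient from below. By (7), $|f_g'(z_1)|\le v/z_1\le1$. Since $A$ is lower triangular and $n$ is fixed, $z_1e_n^\top R(z_1)g=g_n+o_{\mathbb P}(1)$.

Next, $\Theta(z_*)^2\le\exp\big(-\sum_k4a_kz_*/(a_k+z_*)^2\big)\to0$. By (5), $\sqrt{z_*}\,G(z_*)$ is therefore Gaussian with variance tending to $\frac12$. On the disc $|z-z_*|\le z_*/2$ we have $\mathbb E|G|^2\le1/z_*$, so Cauchy's formula gives $\sqrt{z_*}\,(G(z_1)-G(z_*))\to0$ in probability.

Thus the coefficient has modulus at least $N^{-2}$ w.h.p., and

$$\|D\|_{L^2(0,T)}\ge N^{-3}e^{z_1T}-O_{\mathbb P}(e^{z_*T/2})\to\infty.\qquad∎$$

### A.4 Proof of Theorem 3

By (2) and continuity of eigenvalues, $\sigma_c^{-2}$ is the largest real value taken by $f_g$ on the line $\Re z=\frac12$. This value is attained at $\frac12+i\omega_c$. From now on $x=\frac12$. Put

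$$X(\omega)=\Re f_\zeta(\tfrac12+i\omega),\qquad X_j^*=\sup_{J_j}X,\qquad\tau=2\log(N/\omega),$$

$$w=2L-2\log L,\qquad v_t=2L-\log(\pi L/4)+2t.$$

Note that $v_t-w\to\infty$ for fixed $t$.

Let $\Omega$ be the union of the blocks that meet $\{L^{1/4}\le\tau\le L^{3/5}\}$. Let $Q_\omega$ be the law of $\zeta$ reweighted by $e^{X(\omega)/2}$ and normalized. Under $Q_\omega$, the variable $X(\omega)$ is a sum of independent exponential variables. Their means $s_k$ satisfy

$$\prod_k(1+2\kappa^2s_k)=\frac{\mathbb E\,e^{X/2}}{\mathbb E\,e^{(1/2-2\kappa^2)X}}. \tag{12}$$

Call $\omega$ *high* if $X(\omega)\ge w$. Call a block *regular* if its high points are within $1/10$ of one another and each of them satisfies

$$X\le2L+\sqrt L,\qquad|X''+8X|\le40L^{2/3},\qquad|\Im f_\zeta-X'/4|\le L^{2/5}. \tag{13}$$

**Lemma A.4 (location and shape of peaks).**

*(a) W.h.p., $\Re f_g(\frac12+i\omega)<w+1$ for all $\omega\ge0$ outside $\Omega$.*

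*(b) The expected number of irregular blocks in $\Omega$ is $O(L^{-k})$ for every $k$.*

*(c) The expected number of blocks in $\Omega$ with a high point outside the core is $O(L^{-5})$.*

*Proof.* Lemma A.1 with $\kappa=0$ gives, for $\omega\ge1$,

$$\mathbb P(X(\omega)>s)\le e^{-s/2}\,\mathbb Ee^{X/2}\le C\max(1,N/\omega)\,e^{-s/2}. \tag{14}$$

Together with (7), this gives $\mathbb P(X_j^*>s)\le CL^{20}Ne^{-s/3}$. Summing over the blocks below $N^3$,

$$\sum_j\mathbb E\big[X_j^*;\,X_j^*>15L\big]\le N^{-1+o(1)}. \tag{15}$$

On a block with $X_j^*\le15L$, the function $X$ and the functions $Y,W$ defined below are $O(L)$-Lipschitz, because the $\omega$-derivatives of their integrands are $O(\phi)$. We may therefore work on the grid $L^{-2}\mathbb Z$, lowering each threshold by $1$.

At $s=w-1$, the bounds (14) sum to $O(L^4)$ over the grid points in $[1,NL]$. Only a fraction $O(1/d)$ of each block lies outside its core, which proves (c). For the other events in this range, it suffices to improve (14) by a factor $O(e^{-L^c})$.

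*(a)* The range $\omega\le d^2$ is handled as in Lemma A.3, with $\gamma=3/2$. Elsewhere we may use $X$, by Lemma A.2. There are three cases.

- If $\tau\ge L^{3/5}$, take $\kappa=\tau/(4s)$ in Lemma A.1. This improves (14) by the factor $e^{-\tau^2/(8s)}\le e^{-cL^{1/5}}$.
- If $\tau\le L^{1/4}$ and $\omega\le NL$, take $\kappa=L^{-1/4}$ in (12). By (8), the right side is at most $(1+\frac1{8\kappa})\exp(2\int_0^\kappa\Re m)=O(L^{1/4})$. So $\sum_ks_k=O(L^{3/4})$, and an exponential moment bound gives $Q_\omega(X>s)\le Ce^{-cL^{1/4}}$. This is the required factor, since $\mathbb P(X>s)\le e^{-s/2}\,\mathbb E[e^{X/2}]\,Q_\omega(X>s)$.
- If $\omega\ge NL$, the positive matrix $(R+R^*)/2$ has trace at most $N^2/\omega^2\le L^{-2}$. By (4), the event $X>s$ is negligible.

*(b)* Raising the level to $2L+\sqrt L$ improves (14) by at least $e^{-\sqrt L/2}$. This handles the first condition in (13).

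For the other two conditions, write $r=y-\omega$ and

$$\frac1{z-iy}=\phi+i\chi,\qquad\phi=\frac2{1+4r^2},\qquad\chi=\frac{4r}{1+4r^2}.$$

Direct calculation gives

$$\partial_\omega\phi=2\phi\chi,\qquad \partial_\omega^2\phi+8\phi=8\phi(1-\phi/2)(1+2\phi),\qquad \chi^2\le2\phi.$$

Therefore $|X''+8X|\le40Y$ and $\Im f_\zeta-X'/4=W$, where

$$Y=\int(1-\phi/2)\phi\,d\mu_\zeta,\qquad W=\int(1-\phi/2)\chi\,d\mu_\zeta.$$

For $|\psi|\le\frac12$, the factorization $1-\phi/2-(1-\phi/2)\psi=(1-\phi/2)(1-\psi)$ and Lemma A.1 give

$$\mathbb E\exp\Big(\frac X2+\int(1-\phi/2)\psi\,d\mu_\zeta\Big)\le C\,\frac N\omega\exp\int(\psi+\psi^2)\,d\rho.$$

On $\Omega$ we have $\int\phi\,d\rho=O(L^{3/5})$ and $\int\chi\,d\rho=\Im m=O(1)$. Taking $\psi=\phi/4$ improves (14) by $e^{-cL^{2/3}}$ on the event $Y>L^{2/3}-1$. Taking $\psi=\pm\varepsilon L^{-1/5}\chi$, with $\varepsilon$ small and fixed, improves it by $e^{-cL^{1/5}}$ on the event $|W|>L^{2/5}-1$.

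Finally, suppose a block has two high points more than $1/10$ apart, and round them away from each other to the grid. The corresponding kernels satisfy $\phi_1+\phi_2\le2+2/1.01<4$. So we can fix $\theta>1/4$ with $\theta(\phi_1+\phi_2)\le1-c$. By Lemma A.1(i), both grid values exceed $w-1$ with probability at most

$$e^{O(L^{3/5})-2\theta(w-1)}=N^{-4\theta+o(1)}.$$

There are at most $N^{1+o(1)}$ such pairs of grid points, which completes (b). ∎

Let $U=\sum_{k\ge1}\mathcal E_k/(2\pi^2k^2)$, where the $\mathcal E_k$ are independent exponential variables of mean $1$, and let $p$ be its density. The product formula for $\sinh$ gives

$$\mathbb Ee^{-\lambda U}=\frac{\sqrt{\lambda/2}}{\sinh\sqrt{\lambda/2}}.$$

Watson [14] showed that $\mathbb P(U>u)=2\sum_{k\ge1}(-1)^{k-1}e^{-2\pi^2k^2u}$. Thus $\pi\sqrt U$ has the law of $\mathcal K$.

**Lemma A.5 (local limit).** *Let $p_\omega$ be the density of $X(\omega)/\tau^2$ under $Q_\omega$. Uniformly for $\omega\in\Omega$,*

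$$\mathbb Ee^{X/2}=(1+o(1))\frac{4N}{\omega\tau},\qquad\sup_{u>0}e^u|p_\omega(u)-p(u)|\to0.$$

*Proof.* Take any sequence of points $\omega\in\Omega$. By (6), $\Re m(s+i\omega)=\tau/2+o(1)$ for $|s|\le\frac12$. Consequently

$$e^\Lambda=e^{(1/2-\kappa)\tau+o(1)},\qquad|\Theta(\kappa+i\omega)|^2=\exp\Big(-2\int_{-\kappa}^\kappa\Re m(s+i\omega)\,ds\Big)=e^{-2\kappa(\tau+o(1))}.$$

Insert these into (8) with $\kappa=k/\tau$, for fixed $k\ge0$. Since $\tau\to\infty$, we obtain

$$\mathbb E\,e^{(1/2-2k^2/\tau^2)X}=(1+o(1))\frac{4N}{\omega\tau}\cdot\frac k{\sinh k}.$$

The case $k=0$ is the first claim.

By (12), the polynomials $P_N(\lambda)=\prod_k(1+\lambda s_k/\tau^2)$ converge to $\sinh\sqrt{\lambda/2}/\sqrt{\lambda/2}$ for $\lambda\ge0$. Their coefficients are nonnegative, so Vitali's theorem makes the convergence locally uniform on $\mathbb C$. By Hurwitz's theorem, the two largest values of $s_k/\tau^2$ tend to $1/(2\pi^2)$ and $1/(8\pi^2)$.

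On the line $\Re\lambda=-1$, keep these two factors and bound the modulus of each other factor below by its value at $-1$. This gives $|P_N(\lambda)|^{-1}\le C/(1+|\lambda|^2)$. Laplace inversion along this line and dominated convergence prove the second claim. ∎

*Proof of Theorem 3.*

**Step 1: each peak is a parabola and crosses the real axis.** Consider a regular block with $X_j^*\ge w+1$ and no high point outside its core. By (7), $|X'|\le2X$ and $|X'''|\le48X$. Since $4.8\,e^{0.2}<8$, condition (13) forces $X''<0$ within distance $1/10$ of any high point.

The high points of the block therefore form a single interval, on which $X''=-(16+o(1))L$. Let $\omega^*$ be the maximizer. Throughout this interval,

$$X(\omega^*+s)=X_j^*-(8+o(1))Ls^2,\qquad\Im f_g=-(4+o(1))Ls+O(L^{2/5}).$$

The second formula uses (13) and Lemma A.2. It shows that $\Im f_g$ changes sign between $s=\pm L^{-11/20}$. Hence **$f_g$ takes a real value $X_j^*+o(1)$ in this block.**

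Integrating the parabola gives, for fixed $t$,

$$(X_j^*-v_t)_+=(1+o(1))\,\frac{4\sqrt{2L}}\pi\int_{J_j}(X-v_t)_+^{1/2}\,d\omega. \tag{16}$$

Both sides vanish on blocks with $X_j^*<w+1$.

The remaining blocks of $\Omega$ contribute $o(1)$ in total to the expectation of either side. On a regular block with a high point outside the core, both sides are $O(L)$, and Lemma A.4(c) applies. On an irregular block, both sides are $O(d^2X_j^*)$, and Lemma A.4(b) and (15) apply.

**Step 2: the expected number of peaks.** Give the block $J_j$ the mark $u_j=2L/\tau(jd^2)^2$. Fix an interval $\mathcal U\subseteq(0,\infty)$, and let $\sum_{\mathcal U}$ run over the blocks of $\Omega$ with $u_j\in\mathcal U$. By Lemma A.5 and $|d\omega|/\omega=|d\tau|/2$,

$$\sum_{\mathcal U}\int_{J_j}\mathbb E(X-v_t)_+^{1/2}d\omega=(1+o(1))\,Ne^{-v_t/2}\int_0^\infty\sqrt y\,e^{-y/2}\int p_\omega\Big(\frac{v_t+y}{\tau^2}\Big)\frac{2\,d\tau}{\tau^3}\,dy,$$

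where the inner integral is over the same blocks.

Substitute $u=(v_t+y)/\tau^2$, so that $2|d\tau|/\tau^3=|du|/(v_t+y)$. For fixed $y$, the range of $u$ tends to $\mathcal U$. By Lemma A.5, the inner integral is $(\mathbb P(U\in\mathcal U)+o(1))/(2L)$, and it is $O(1/L)$ uniformly in $y$.

Now $\int_0^\infty\sqrt y\,e^{-y/2}dy=\sqrt{2\pi}$ and $Ne^{-v_t/2}=\frac12\sqrt{\pi L}\,e^{-t}$. So (16) gives

$$\sum_{\mathcal U}\mathbb E(X_j^*-v_t)_+\to2e^{-t}\,\mathbb P(U\in\mathcal U).$$

The left side is convex in $t$ and the limit is differentiable, so the one-sided derivatives converge. Since $dv_t/dt=2$, this yields

$$\sum_{\mathcal U}\mathbb P(X_j^*>v_t)\to e^{-t}\,\mathbb P(U\in\mathcal U). \tag{17}$$

**Step 3: the Poisson limit.** Let $\widetilde X_j$ be the supremum of $\Re f_j(\frac12+i\omega)$ over the core of $J_j$. These variables are independent. By Lemmas A.2 and A.4(c), the expected number of blocks in $\Omega$ with

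$$\max(X_j^*,\widetilde X_j)\ge w+1\quad\text{and}\quad|X_j^*-\widetilde X_j|>1/L$$

tends to zero. Thus (17) also holds for $\widetilde X_j$. The individual probabilities tend to zero uniformly, by (7), (14) and Lemma A.2.

By the Poisson limit theorem for independent rare events, the points $\big((\widetilde X_j-v_0)/2,\,u_j\big)$ converge to a Poisson process of intensity $e^{-t}dt\,p(u)\,du$. The case $\mathcal U=(0,\infty)$ of (17) shows that no mass escapes to $u=0$, $u=\infty$ or $t=\infty$. The highest point of the limit process is almost surely unique, and its coordinates are independent with the laws of $\mathcal G$ and $U$.

By Step 1, w.h.p. $f_g$ takes a real value within $o(1)$ of $\max_j\widetilde X_j$ in the winning block. By Lemmas A.2 and A.4, $\Re f_g$ is at most this maximum plus $o(1)$ in that block. At every other $\omega\ge0$, it is at most the second largest $\widetilde X_j$ plus $o(1)$.

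Therefore $\sigma_c^{-2}=\max_j\widetilde X_j+o_{\mathbb P}(1)$, and w.h.p. $\omega_c$ lies in the winning block. Hence

$$\Big(\frac{\sigma_c^{-2}-v_0}2,\ \frac{2L}{\tau(\omega_c)^2}\Big)\xrightarrow{\ d\ }(\mathcal G,U).$$

Applying $u\mapsto\pi\sqrt u$ to the second coordinate gives the theorem. ∎
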